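# Exact Content Matching in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Content can be assigned to consumers by solving a maximum-weight bipartite $b$-matching, in which weights are dot products and no pair is used twice. The input consists of $n$ vectors, but the graph, and even the optimal matching, can have $\Theta(n^2)$ edges. We show that the problem can be solved exactly in truly subquadratic time when the vectors are integral and have a fixed dimension $d$, or a fixed number $d$ of nonzero coordinates.

We give two randomized sequential algorithms. PRICEMATCH accepts arbitrary capacities and takes time $n^{2-1/(2d+5)+\epsilon}$ for any fixed $\epsilon>0$, up to factors polylogarithmic in the input integers. It describes an optimal matching by one price per vertex and a subquadratic list of exceptions. PORTMATCH lists the matching and is faster for small capacities. In dimension two, with all pairs allowed, its running time is almost linear in $n$ plus the total item capacity.

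## 1. INTRODUCTION

A recommendation service divides limited attention among many items. Each consumer can look at only so many items, each item should reach only so many consumers, and showing the same item to the same consumer twice is useless. De Francisci Morales, Gionis and Sozio [11] modeled this task as maximum-weight $b$-matching, with the weight of a pair given by the dot product of two term vectors.

They met two obstacles. Exact solvers were too slow, so they used approximations. The graph was too large to write down, so they kept only the pairs above a similarity threshold. In theory the first obstacle has disappeared, since minimum-cost flow now takes almost-linear time in the number of edges [3, 9]. The second remains: $n$ vectors define $\Theta(n^2)$ pairs, and a threshold that leaves few of them may discard most of the optimal weight. We ask whether the exact optimum can be found without looking at most pairs.

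There are two reasons to expect a negative answer. When capacities are large, the answer itself has $\Theta(n^2)$ edges. Moreover, the usual way of compressing a geometric graph fails. It replaces a complete bipartite subgraph by a hub node, and a hub lets one pair be used many times. No other small network is a faithful replacement. If none of $N$ sources can send more than one unit to any single one of $N$ sinks, then every source–sink path contains an arc of capacity at most one. These arcs form a cut, so carrying $N^2$ units requires $N^2$ arcs.

We therefore compress only the *change* from a good initial guess. A random sample of the pairs yields vertex prices. The pairs whose weight exceeds their price differ from an optimal matching by a graph with no dense subgraph. Random hashing then produces a small network that never overuses a pair and can carry an inverse-logarithmic fraction of this unknown difference. Optimizing over polylogarithmically many such networks gives the exact optimum.

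Our contributions are as follows. Throughout, $d$ and $\epsilon>0$ are fixed, the data are integers, and $\tilde O$ hides factors polylogarithmic in $n$ and in the largest integer.

- For **arbitrary capacities**, PRICEMATCH finds an implicit description of a maximum-weight $b$-matching, and its exact weight, in time $\tilde O(n^{2-1/(2d+5)+\epsilon})$ (Theorem 2). This can be less than the time needed to print the matching.
- If the item capacities sum to $B$, PORTMATCH lists an optimal matching in time $\tilde O(n^{2-\theta+\epsilon}(1+B/n)^{\theta})$, where $\theta=2/(d+2)$. For $d$-dimensional dot products with all pairs allowed, $\theta$ improves to $2/(\lceil d/2\rceil+1)$. For $d=2$ this gives $\tilde O(n^\epsilon(n+B))$ (Theorem 1).
- The general bounds also cover similarity thresholds, and vectors of unbounded dimension with at most $d$ nonzero coordinates (Section 4).

Both algorithms are sequential and succeed with high probability. We claim no MapReduce implementation. Some restriction on the vectors is necessary: under the Strong Exponential Time Hypothesis, finding the largest integer dot product takes time $n^{2-o(1)}$ already in dimension $2^{O(\log^* n)}$ [8].

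## 2. RELATED WORK

For general capacities, the best exact method we know builds the graph and runs a minimum-cost flow algorithm [3, 9, 22]. It takes quadratic time on dense instances, even in dimension two. The parallel $(1+\epsilon)$-approximation of Ghaffari, Grunau and Mitrović [15] also starts from an explicit graph. Huang and Jebara [16] accelerate belief propagation for $b$-matching on implicit weights, without a subquadratic guarantee. Van den Brand, Song and Weng [4] store optimal flows implicitly in order to save space.

Geometric algorithms have concentrated on problems without edge capacities. For planar integer points and squared distances, one-to-one matching can be solved exactly in time about $n^{3/2}$ [20], and approximately in time about $n^{5/4}$ [18]. Closest to our work, Cabello, Cheng, Cheong and Knauer [5] combine biclique compression [13] with almost-linear-time flow. Their many-to-many matchings are unweighted and may send any amount along a pair. The restriction to one unit per pair is the main difficulty that we address.

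Several ingredients are borrowed. The geometric recursion follows Clarkson [10] and Agarwal et al. [1]. Turning approximate costs into exact solutions by reweighting is a scaling idea [14], also used for shortest paths in [19]. Learning prices from a sample is familiar from online allocation [12]. Lemma 6 adapts the bound of Karger and Levine [17] on acyclic flows. Our hashing is related to color coding [2], and the progress argument in Lemma 4 is of Frank–Wolfe type.

## 3. PRELIMINARIES

### 3.1 The model of computation

We use a word RAM. Let $T$ be the set of items and $C$ the set of consumers, and put $V=T\cup C$ and $n=|V|$. The integer $U\ge n$ bounds the absolute value of every input integer, and $\tilde O$ hides factors $\log^{O(1)}U$. All numbers that we compute have $\log^{O(1)}U$ bits. Hidden constants may depend on $d$, on $\epsilon$, and on the number of tests defined below. We rescale $\epsilon$ by constant factors without comment.

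In a flow network, the *supply* $\sigma(v)$ prescribes the outflow minus the inflow at $v$. Given potentials $\pi$, the *reduced cost* of an arc $(a,a')$ is its cost plus $\pi(a)-\pi(a')$. Passing to reduced costs adds $\sum_v\sigma(v)\pi(v)$ to the cost of every feasible flow. We use two known results.

**Fact 1** [3]. *An integral minimum-cost flow in a feasible network with $m$ arcs and integer data can be computed deterministically in time $\tilde O(m^{1+o(1)})$.*

Optimal potentials can be computed in the same time. They are the distances in the residual network from a new root, joined to every node at cost zero. To find them, send one unit from the root to each node at minimum cost, without capacities, and read the distances off the support. Their absolute values are at most the number of nodes times the largest absolute cost.

**Fact 2** [21]. *A flow on $m$ arcs can be made acyclic in time $\tilde O(m)$ by canceling flow around directed cycles. Integral flows remain integral.*

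### 3.2 Problem definition

A *form* is a function on $T\times C$ given by
$$\psi(t,c)=\mathbf v(t)\cdot\mathbf v(c)+p(t)+p(c),\qquad \mathbf v:V\to\mathbb Z^d,\quad p:V\to\mathbb Z,$$
where $d\ge1$. Different forms may use different $\mathbf v$ and $p$.

**Problem 1** *The input consists of $T$, $C$, capacities $b:V\to\mathbb N$, and a constant number of forms called tests. The class of a pair is the set of tests that are positive on it. For each class, the input either forbids its pairs or gives a form that defines their weights $w$. Let $E$ be the set of pairs that are not forbidden. Find a set $M\subseteq E$ of maximum weight with $\deg_M(v)\le b(v)$ for all $v\in V$.*

An instance is *plain* if it has no tests and $E=T\times C$. We may assume $1\le b(v)\le n$. We write $W=U^{O(1)}$ for a positive integer bounding all $|w(e)|$.

## 4. APPLICATION SCENARIOS

The tests allow Problem 1 to express several versions of content matching.

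**Edge weights.** Dot products in $\mathbb Z^d$ give a plain instance. So does a constant minus the squared Euclidean distance. Real vectors must first be rounded, and exactness then refers to the rounded data.

**Sparse vectors.** Suppose that the dimension is arbitrary, but each vector has at most $d$ nonzero coordinates, as for tag sets of bounded size. Store each vector as $d$ index–value entries with distinct indices, padding with zero values if needed. The difference between an index of $t$ and an index of $c$ is a form. Hence $2d^2$ tests determine which indices coincide. Once this pattern is known, the dot product is a form.

**Candidate edges.** The threshold rule $w(t,c)\ge\tau$ of [11] is expressed by the test $w-\tau+1$, once for each weight form. Unlike in [11], we do not need the threshold to make the graph sparse.

## 5. ALGORITHMS

### 5.1 Representing the candidate edges

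Put
$$\theta=\frac{2}{d+2},\qquad \theta_+=\frac{2}{\lceil d/2\rceil+1},$$
so that $\theta\le\theta_+\le1$. A *block* is a product $I'\times J'$ of a set of items and a set of consumers. Its *size* is $|I'|+|J'|$. In the next two lemmas, $|I|,|J|\le N$. Both are proved in Appendix A.

**Lemma 1** *Given a constant number of forms, in time $\tilde O(N^{2-\theta+\epsilon})$ we can partition $I\times J$ into blocks on each of which every form is positive throughout or nonpositive throughout. The blocks satisfy $\sum(|I'|+|J'|)^{2-\theta}=O(N^{2-\theta+\epsilon})$.*

**Lemma 2** *Let $\psi$ be a form that is nonnegative on $I\times J$. In time $\tilde O(N^{2-\theta_++\epsilon})$ we can list a partition of $I\times J$ into blocks, with nonnegative integer labels $\ell$ on the vertices of each block, such that every pair $(t,c)$ of that block satisfies*
$$\tfrac12\psi(t,c)\le \ell(t)+\ell(c)\le\psi(t,c).$$

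### 5.2 Flows on bundles

We first prepare a subroutine for implicit arcs *without* capacities. A *bundle* $(I,J)$ consists of an uncapacitated arc from every node of $I$ to every node of $J$, with costs given by a nonnegative form.

**Lemma 3** *Consider a feasible network with integer data, made of bundles and of explicit arcs with nonnegative costs. Let $Z$ be the number of nodes and explicit arcs, plus $\sum(|I|+|J|)^{2-\theta_+}$ over the bundles. If $Z$ and the data are at most $U^{O(1)}$, then the nonzero values of an integral minimum-cost flow can be listed in time $\tilde O(Z^{1+\epsilon})$.*

PROOF. First remove finite capacities in the standard way. Replace an arc $(a,a')$ of capacity $u$ by a node $x$ of supply $-u$, an arc $(a,x)$ of the original cost, and an arc $(a',x)$ of cost zero. Add $u$ to the supply of $a'$.

We maintain integer potentials $\pi$ under which all reduced costs are nonnegative, starting from $\pi=0$. Let $G(\pi)$ be the minimum reduced cost of a feasible flow. It is a nonnegative integer, and $G(0)\le U^{O(1)}$.

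On each bundle, the reduced cost is again a nonnegative form. Apply Lemma 2 to it. Replace each resulting block by a hub, with an arc of cost $\ell(i)$ from each tail $i$ and an arc of cost $\ell(j)$ to each head $j$. Give the explicit arcs their reduced costs. Flows in this smaller network correspond to flows in the original one, and its optimum $G'$ satisfies
$$G(\pi)/2\le G'\le G(\pi).$$

Solve the smaller network by Fact 1, and let $z$ be its optimal potentials. Then $G'=-\sum_v\sigma(v)z(v)$. For a bundle arc $(i,j)$, the difference $z(j)-z(i)$ is at most $\ell(i)+\ell(j)$, and hence at most the reduced cost under $\pi$. The same conclusion holds directly for explicit arcs. Thus $\pi+z$ keeps all reduced costs nonnegative, and
$$G(\pi+z)=G(\pi)-G'\le G(\pi)/2 .$$

After $O(\log U)$ iterations we have $G'=0$. Split the flow through each hub greedily into at most $|I'|+|J'|$ tail–head pairs. Each pair used has $\ell(i)+\ell(j)=0$, so its reduced cost is zero. The resulting flow is therefore optimal. Each iteration adds $O(\log U)$ bits to the potentials and takes time $\tilde O(Z^{1+\epsilon})$. □

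### 5.3 The port algorithm

**Prices and corrections.** For prices $y:V\to\{0,\dots,W\}$, define the *surplus* $s(t,c)=w(t,c)-y_t-y_c$, and let
$$M(y)=\{e\in E: s(e)>0\}.$$
We formulate the task of correcting $M(y)$ as a flow problem.

For any $M\subseteq E$, put $z_v=b(v)-\deg_M(v)$ and
$$\operatorname{val}(M)=w(M)-(W+1)\sum_v\max\{0,-z_v\}.$$
Deleting an edge at an overfull vertex increases this value. Its maximizers are therefore exactly the maximum-weight $b$-matchings. Substituting $w(t,c)=s(t,c)+y_t+y_c$ gives
$$\operatorname{val}(M)=\text{const}-\sum_{e\in M\triangle M(y)}|s(e)|-\sum_v\varphi_v(z_v),\tag{1}$$
where the constant does not depend on $M$, and $\varphi_v(z)=y_vz+(W+1)\max\{0,-z\}$ is convex and nonnegative.

Let $z_v^0=\max\{0,b(v)-\deg_{M(y)}(v)\}$ if $y_v=0$, and $z_v^0=0$ otherwise. Then $\varphi_v(z_v^0)=0$. Define the *imbalances*
$$\rho_v=b(v)-\deg_{M(y)}(v)-z_v^0,\qquad F=\sum_v|\rho_v|.$$

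The network $P(y)$ has nodes $V\cup\{o\}$. Item $t$ has supply $\rho_t$, consumer $c$ has supply $-\rho_c$, and $o$ balances the total. The positive supplies sum to at most $F$. The arcs are as follows.

- Each $e=(t,c)\in E$ gives a *pair arc* of capacity one and cost $|s(e)|$. It is directed from $c$ to $t$ if $e\in M(y)$, and from $t$ to $c$ otherwise.
- Each item $t$ has an uncapacitated arc $(t,o)$ of cost $y_t$, an arc $(o,t)$ of capacity $z_t^0$ and cost zero, and an uncapacitated *penalty arc* $(o,t)$ of cost $W+1-y_t$.
- Each consumer has the same three arcs with their directions reversed.

If an integral flow uses exactly the pair arcs of $M\triangle M(y)$, conservation forces a net flow of $z_t-z_t^0$ from $t$ to $o$. The cheapest way to carry it costs $\varphi_t(z_t)$. The same holds for consumers, with directions reversed. By (1), an integral minimum-cost flow thus turns $M(y)$ into a maximum-weight $b$-matching.

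All costs are nonnegative, so we can fix an optimal flow $f^*$ that is integral and acyclic. Let $H$ be its *pair support*, the set of pairs on which it is positive.

**One round.** Let $L$ be a sufficiently large integer of order $\log U$, and put $\Lambda=2L$. We maintain a feasible acyclic flow $f$ whose values are multiples of $1/\Lambda$. Let $X$ be its pair support. Initially every vertex exchanges its supply directly with $o$, so $X=\emptyset$.

The items are divided into *parts*, each with integer parameters $\alpha\ge1$ and $\gamma\ge0$. We require the following condition.

**Definition 1 (Sparse sets)** *A set of pairs is sparse if each pair can be assigned to one of its endpoints, its owner, so that the following holds for every part. Among the pairs incident to that part, each item owns at most $\alpha$ and each consumer owns at most $\gamma$.*

In both applications, $H$ and every $X$ will be sparse, and the algorithm will know the owners for $X$. It never needs to know $H$.

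For each part, we perform $L$ independent *trials*. A trial deals the consumers, in random order, cyclically into $6\alpha$ groups. It deals the items of the part in the same way into $\max\{1,6\gamma\}$ groups. With $g$ groups, two given vertices land together with probability at most $1/g$. The product of an item group and a consumer group is a *cell*. For every pair of $X$ in a cell, we remove its owner from that cell. No pair of $X$ then survives in any cell.

We now build a network $R$. It contains the nodes of $P(y)$, the arcs at $o$, and the pair arcs of $X$. For each cell and each surviving vertex $v$, it has two *ports* $v^{\rm out}$ and $v^{\rm in}$. These are attached by arcs $(v,v^{\rm out})$ and $(v^{\rm in},v)$ of cost zero and capacity $1/\Lambda$. Every pair arc $(a,a')$ that survives in the cell gives two uncapacitated arcs of the same cost, $(a^{\rm out},a')$ and $(a,a'^{\,\rm in})$.

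A pair outside $X$ has at most two routes per trial, each through a port of capacity $1/\Lambda$. It therefore carries at most $2L/\Lambda=1$ in total. Hence every flow in $R$ projects to a feasible flow in $P(y)$ of the same cost.

The round computes a minimum-cost flow in $R$, after scaling supplies and capacities by $\Lambda$. It projects this flow to $P(y)$ and cancels cycles by Fact 2. The result is the new $f$.

**Lemma 4** *If $H$ and all the sets $X$ are sparse, then $f$ is optimal in $P(y)$ after $O(\Lambda\log U)$ rounds, with high probability.*

PROOF. Fix the state at the start of a round, and fix owners for $H$. Say that a trial *serves* $e\in H\setminus X$ if both endpoints of $e$ survive in its cell, and no other pair of $H$ with the same owner lies in that cell.

Suppose that $e=(t,c)$ is owned by $t$. A trial can fail to serve it in three ways:

1. Another pair of $H$ owned by $t$ has its consumer in the group of $c$.
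2. A pair of $X$ owned by $t$ has its consumer in the group of $c$.
3. A pair of $X$ owned by $c$ has its item in the group of $t$.

Since $e\notin X$, each event requires two distinct vertices to land together. Each has probability at most $1/6$, and the third is impossible if $\gamma=0$. The case in which $c$ owns $e$ is symmetric. Thus, except with probability $n^22^{-L}$, every pair of $H\setminus X$ is served by some trial.

In that case $R$ can carry the flow
$$f+\frac1\Lambda(f^*-f).$$
Indeed, this flow is feasible in $P(y)$, and the arcs at $o$ and the arcs of $X$ are present in $R$. Each remaining pair that it uses lies in $H\setminus X$ and carries exactly $1/\Lambda$. Route that amount through its owner's port in a trial that serves it. No port is used twice.

The round therefore multiplies $\operatorname{cost}(f)-\operatorname{cost}(f^*)$ by at most $1-1/\Lambda$. This difference starts at no more than $U^{O(1)}$ and is always a multiple of $1/\Lambda$. It vanishes after $O(\Lambda\log U)$ rounds. A union bound over the rounds completes the proof. □

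After the last round, we apply Fact 1 to the explicit network formed by $X$ and the arcs at $o$. This network contains an optimal fractional flow, so we obtain an optimal integral one. Its pair support $X^*\subseteq X$ is the required correction.

**Cost of a round.** Cut each cell into blocks with at most $N$ items and $N$ consumers, which we call *squares*. The side $N$ may depend on the part. Apply Lemma 1 to each square, using the tests and the surplus form of each class. On each resulting block, the pairs are either all forbidden, or all have one direction and one cost form. Each block of the latter kind gives two bundles of $R$.

Since $\theta\le\theta_+$, Lemmas 1 and 3 bound the time of a round by
$$\tilde O\Big(n^\epsilon\Big(n+|X|+\sum_{\text{squares}}N^{2-\theta}\Big)\Big).\tag{2}$$
The sum ranges over all parts and trials, and also accounts for the ports. If the instance is plain and $M(y)=\emptyset$, each square already gives two bundles. We can then skip Lemma 1 and replace $\theta$ by $\theta_+$ in (2).

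PORTMATCH runs these rounds from the empty matching.

**Theorem 1** *Fix $d$, $\epsilon>0$ and the number of tests, and let $B=\sum_{t\in T}b(t)$. With high probability, PORTMATCH lists an optimal solution of Problem 1 in time*
$$\tilde O\big(n^{2-\theta+\epsilon}(1+B/n)^{\theta}\big).$$
*For plain instances, $\theta$ can be replaced by $\theta_+$. In particular, plain instances with $d\le2$ take time $\tilde O(n^\epsilon(n+B))$.*

PROOF. Set $y_t=W$ for items and $y_c=0$ for consumers, so that $M(y)=\emptyset$. Delete the penalty arcs, which neither the initial flow nor an optimal flow needs. The pair arcs of every feasible flow now form a fractional $b$-matching. Hence item $t$ meets at most $\Lambda b(t)$ pairs of $X$ or of $H$.

Let items own all pairs. Use the parts $T_i=\{t:2^{i-1}<b(t)\le2^i\}$, with $\alpha=\Lambda2^i$ and $\gamma=0$. Lemma 4 then applies.

A trial for $T_i$ has $g\le\min\{6\alpha,n\}$ nonempty consumer groups, each of size at most $N=\lceil n/(6\alpha)\rceil$. Note that $gN\le2n$. Its squares contribute at most
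$$g\Big(\frac{|T_i|}{N}+1\Big)N^{2-\theta}=O\big(|T_i|\,\alpha^{\theta}n^{1-\theta}+n^{2-\theta}\big)$$
to the sum in (2). By concavity, $\sum_tb(t)^\theta\le n(B/n)^\theta$. Summing over parts, trials and rounds gives the stated bound. The term $|X|\le\Lambda B$ is absorbed because $B\le n^2$. The calculation with $\theta_+$ is identical. □

### 5.4 The price algorithm

When $B=\Theta(n^2)$, Theorem 1 gives no saving. PRICEMATCH starts instead from prices whose imbalance is small.

**Breaking ties.** Number the items by $i(t)\le n$ and the consumers by $j(c)\le n$. Put $K=8n^3U$, and let $\mathbf e_1$ be the first unit vector. Leave the tests unchanged, and replace each weight form by
$$w'(t,c)=\big(K\mathbf v(t)+i(t)\mathbf e_1\big)\cdot\big(K\mathbf v(c)+j(c)\mathbf e_1\big)+K^2\big(p(t)+p(c)\big).$$
Every set of pairs $M$ satisfies
$$|w'(M)-K^2w(M)|\le n^2(2KnU+n^2)<K^2/2.$$
A matching that is optimal for $w'$ is therefore optimal for $w$. From now on, $W$, $s$, $M(y)$ and $P(y)$ refer to $w'$.

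For any prices, only $O(n^{3/2})$ edges have zero surplus. To see this, suppose that four such edges of one class form a cycle on $t,t',c,c'$. The alternating sum of their weights is then zero. Modulo $K$, however, this sum equals $(i(t)-i(t'))(j(c)-j(c'))$, which is nonzero and smaller than $K$ in absolute value. So the zero-surplus edges of each class contain no 4-cycle, and the Kővári–Sós–Turán bound applies.

**Learning prices.** Fix an integer $\kappa$ with $1\le\kappa\le n$. Let $S$ contain each edge independently with probability $1/\kappa$. We generate $S$ by skipping geometrically distributed numbers of pairs, which takes time $\tilde O(n^2/\kappa)$ with high probability.

Using Fact 1, find a maximum-weight matching $\widehat M\subseteq S$ for the capacities $\hat b(v)=\lfloor b(v)/\kappa\rfloor$. The optimal potentials also give an integral minimizer $y\ge0$ of the dual objective
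$$\sum_v\hat b(v)y_v+\sum_{(t,c)\in S}\max\{0,w'(t,c)-y_t-y_c\}.$$
Truncating the prices at $W$ preserves optimality.

**Lemma 5** *With high probability, these prices have total imbalance $F=\tilde O(n^{3/2}\sqrt\kappa)$.*

PROOF. For $A\subseteq E$, write
$$\operatorname{err}_v(A)=|\kappa\deg_{S\cap A}(v)-\deg_A(v)|.$$
For a fixed $A$ and fixed signs $\xi\in\{-1,1\}^V$, we have
$$\sum_v\xi_v\big(\kappa\deg_{S\cap A}(v)-\deg_A(v)\big)=\sum_{e=(t,c)\in A}(\xi_t+\xi_c)\big(\kappa\mathbf 1_{e\in S}-1\big).$$
The terms on the right are independent and have mean zero. Each is bounded by $2\kappa$, and their total variance is at most $4\kappa n^2$.

Consider the sets $\{e\in E:s(e)>0\}$ and $\{e\in E:s(e)\ge0\}$ for all possible prices. There are $e^{O(n\log U)}$ choices of such a set and a sign vector. By Bernstein's inequality and a union bound, with high probability every one of these sets satisfies
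$$\sum_v\operatorname{err}_v(A)=O\big(n^{3/2}\sqrt{\kappa\log U}+\kappa n\log U\big)=\tilde O(n^{3/2}\sqrt\kappa).\tag{3}$$

Now take the computed prices. Put $A=M(y)$ and $A'=\{e\in E:s(e)\ge0\}$. Complementary slackness gives $S\cap A\subseteq\widehat M\subseteq S\cap A'$. It also gives $\deg_{\widehat M}(v)=\hat b(v)$ whenever $y_v>0$.

The first inclusion yields $\deg_A(v)\le b(v)+\operatorname{err}_v(A)$ for every $v$. If $y_v>0$, the second yields
$$b(v)-\kappa\le\kappa\deg_{\widehat M}(v)\le\deg_A(v)+\deg_{A'\setminus A}(v)+\operatorname{err}_v(A').$$
If $y_v=0$, then $\rho_v=\min\{0,b(v)-\deg_A(v)\}$, so only the first inequality is needed. In both cases,
$$|\rho_v|\le\operatorname{err}_v(A)+\operatorname{err}_v(A')+\deg_{A'\setminus A}(v)+\kappa .$$
Sum over $v$, and use (3) and $|A'\setminus A|=O(n^{3/2})$. □

**Correcting the prices.** A small imbalance does not bound the maximum degree of the correction, because many augmenting paths may pass through one vertex. It does give the weaker property that the ports require.

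**Lemma 6** *Let $f$ be an acyclic feasible flow in $P(y)$ whose values are multiples of $1/\Lambda$. In near-linear time, its pair support can be given owners so that each vertex owns at most $4\sqrt{\Lambda F}$ pairs.*

PROOF. Order the nodes so that all flow goes forward. The flow leaving a prefix equals the supply of that prefix, which is at most $F$. Hence at most $\Lambda F$ support arcs leave any prefix. If $F=0$, the support is empty. Otherwise put $h=\sqrt{\Lambda F}$.

Take any $m$ vertices and number them consecutively in this order. Define the length of a support pair between two of them as the difference of their numbers. Each gap is crossed by at most $h^2$ pairs, so the lengths sum to at most $mh^2$. Thus at most $mh$ pairs are longer than $h$. Since two vertices share at most one pair, at most $mh$ pairs have length at most $h$.

Every nonempty vertex set therefore contains a vertex of induced degree at most $4h$. Repeatedly remove a vertex of minimum degree, and let it own its remaining pairs. □

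PRICEMATCH breaks ties, learns the prices, and computes the degrees of $M(y)$ by Lemma 1. It then runs the rounds of Section 5.3 on $P(y)$, with a single part and $\alpha=\gamma=\lceil4\sqrt{\Lambda F}\rceil+1$.

**Theorem 2** *Fix $d$, $\epsilon>0$ and the number of tests. For arbitrary capacities, with high probability PRICEMATCH runs in time*
$$\tilde O\big(n^{2-\frac1{2d+5}+\epsilon}\big)$$
*and returns prices $y$ and a list $X^*$ of $\tilde O(n^{\frac74+\frac1{8d+20}})$ pairs such that*
$$M=\{(t,c)\in E:w'(t,c)>y_t+y_c\}\ \triangle\ X^*$$
*is an optimal solution of Problem 1. It also returns $w(M)$. Membership in $M$ can then be tested in time $\tilde O(1)$, and $M$ can be listed in additional time $\tilde O(|M|)$.*

PROOF. Lemma 6 applies to $f^*$ and to every iterate, so Lemma 4 gives correctness. By Lemma 5, $\alpha=\tilde O(n^{3/4}\kappa^{1/4})$, and every pair support has at most $n\alpha$ pairs.

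A trial has at most $\min\{6\alpha,n\}^2$ nonempty cells, each a square of side $\lceil n/(6\alpha)\rceil$. By (2), all rounds together take time
$$\tilde O\big(n^{2-\theta+\epsilon}\alpha^\theta\big)=\tilde O\big(n^{2+\epsilon}(\kappa/n)^{\theta/4}\big).$$
Learning the prices takes time $\tilde O(n^{2+\epsilon}/\kappa)$. Since $\theta/4=1/(2d+4)$, the choice $\kappa=\lceil n^{1/(2d+5)}\rceil$ balances these two terms. It also gives the stated bound on $|X^*|$.

One application of Lemma 1 partitions $M(y)$ into blocks of constant class, in time $\tilde O(n^{2-\theta+\epsilon})$. The degrees follow by adding up side lengths. The sum of a form over a block follows from the sums of $\mathbf v$ and $p$ over its two sides. This gives $w(M(y))$, which we correct using $X^*$.

To test membership, evaluate the class and the surplus of the pair, and search in $X^*$. To list $M$, enumerate the blocks and apply the exceptions, noting that $|M(y)|\le|M|+|X^*|$. □

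## 6. CONCLUSIONS

For integer vectors of fixed dimension or fixed sparsity, an optimal content matching can be found in subquadratic time, whatever the capacities. A sample determines the status of most pairs, and ports correct the rest without ever using a pair twice.

The algorithms rely on almost-linear-time flow solvers, and we make no claim about their practical speed. Two questions remain open. Can the exponent in Theorem 2 be lowered to $2-\theta$, which is what we spend on computing the degrees for a single price vector? Can the exact optimum be found with subquadratic total work in few MapReduce rounds?

# APPENDIX

## A. ANALYSIS OF THE BLOCK PARTITIONS

Put $D=d+1$, and consider one form $\psi$. Regard each item as a *row*, represented by the point $x_t=(\mathbf v(t),p(t))\in\mathbb R^D$. Regard each consumer as a *column*, represented by the affine function $h_c$ with $h_c(x_t)=\psi(t,c)$. The two roles can be interchanged. Let $k=D$ for Lemma 1, and $k=\lfloor D/2\rfloor=\lceil d/2\rceil$ for Lemma 2.

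**Splitting.** Let $r\ge2$ be a constant, and suppose that there are $m$ rows and $m'$ columns. We claim that in time $\tilde O(m+m')$ we can cover the rows by $O((r\log r)^k)$ simplices, so that in each simplex all but $m'/r$ columns are *settled*. The constant in the number of simplices does not depend on $r$.

For Lemma 1, a column is settled if the hyperplane $h_c=1/2$ misses the interior of the simplex. No row lies on this hyperplane, since $\psi$ is integral. A settled column is therefore positive on all rows of the simplex or on none. The claim is the cutting theorem [6]: given $m'$ hyperplanes, $\mathbb R^D$ can be divided into $O(r^D)$ possibly unbounded simplices, each crossed by at most $m'/r$ of them, in linear time for constant $r$.

For Lemma 2, a column is settled if it is nonnegative at every vertex of the simplex. In linear time we can choose a net $Q$ of $O(r\log r)$ columns with the following property [7]. Any point at which more than $m'/((D+1)r)$ columns are negative makes some column of $Q$ negative.

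Intersect a bounding box of the rows with the halfspaces $h_c\ge0$ for $c\in Q$. The resulting polytope $\Pi$ contains every row, because $\psi$ is nonnegative. At each vertex of $\Pi$, at most $m'/((D+1)r)$ columns are negative. Thus any simplex spanned by at most $D+1$ vertices of $\Pi$ has at most $m'/r$ unsettled columns.

Moreover, $O(|Q|^{\lfloor D/2\rfloor})$ such simplices cover $\Pi$. For a simple polytope this follows from the upper bound theorem and the bottom-vertex triangulation [10]. In general, relax the defining inequalities by $\eta,\eta^2,\dots$, which gives a simple polytope of fixed combinatorial type for all small $\eta>0$. Triangulate it and let $\eta\to0$. Its vertices converge to vertices of $\Pi$, and the limiting, possibly degenerate, simplices cover $\Pi$. Since $r$ is constant, exhaustive search finds a family of this size that covers the rows. This proves the claim.

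**Recursion.** Assign each row to one simplex containing it. Divide the rows of each simplex into groups of at most $\lceil m/r^k\rceil$. There are still $O((r\log r)^k)$ groups. Each group forms a *finished* block with its settled columns, and a subproblem with its unsettled columns. For Lemma 1, we split each finished block in two according to sign.

Apply the same step to every subproblem with rows and columns interchanged. If both sides initially have at most $N\ge r^{k+1}$ elements, we obtain a constant number of finished blocks and $O((r\log r)^{2k})$ subproblems of side at most $2N/r^{k+1}$. Smaller problems are divided into single pairs. If processing a finished block costs $O(N^\lambda)$, with $\lambda\ge1$, the total cost satisfies
$$\mathcal T(N)\le O\big((r\log r)^{2k}\big)\,\mathcal T\big(2N/r^{k+1}\big)+O_r(N^\lambda).\tag{4}$$
For any $\lambda'>\max\{\lambda,2k/(k+1)\}$, a sufficiently large $r$ gives $\mathcal T(N)=O(N^{\lambda'})$. The recursion always uses the original vectors, so bit lengths do not grow with its depth.

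PROOF OF LEMMA 1. Here $2k/(k+1)=2-\theta$. We use induction on the number of forms. With no forms, one block suffices. Otherwise run the recursion for the first form, and process each finished block for the remaining forms, using $\epsilon/2$ in place of $\epsilon$. Recurrence (4), with $\lambda=2-\theta+\epsilon/2$, bounds the sum $\sum(|I'|+|J'|)^{2-\theta}$. Up to polylogarithmic factors it also bounds the running time. □

PROOF OF LEMMA 2. Here $2k/(k+1)=2-\theta_+$. Consider a finished block whose simplex has vertices $q_0,\dots,q_D$. Write each row as a convex combination $x_t=\sum_l\lambda_l(t)q_l$. Then
$$\psi(t,c)=\sum_l\lambda_l(t)\,h_c(q_l),$$
and all the factors are nonnegative.

Round each positive $h_c(q_l)$ down to a power of two, leave zeros unchanged, and call the result $\mu_l(c)$. By Cramer's rule, the values $h_c(q_l)$ are rationals with $\log^{O(1)}U$ bits. Hence only $\log^{O(1)}U$ vectors $\mu(c)$ occur. Group the columns by this vector.

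For each group, output the block formed by that group and all rows of the finished block, with labels
$$\ell(c)=0,\qquad \ell(t)=\Big\lceil\sum_l\lambda_l(t)\mu_l\Big\rceil .$$
The sum lies between $\psi(t,c)/2$ and $\psi(t,c)$. So does its ceiling, because $\psi(t,c)$ is an integer. Blocks finished with the roles interchanged are treated symmetrically, and a single pair receives the labels $\psi(t,c)$ and $0$.

Each finished block costs $\tilde O(N)$ time and output size. Recurrence (4) with $\lambda=1$ completes the proof. □
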